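# On the Capacity of Fourier Features for Modular Addition: Ghost Peaks, Bootstrap, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network with a shared embedding can add two numbers modulo $p$ by a majority vote of single-frequency neurons. The vote is flawed: besides the peak at $x+y$, it has ghost peaks at $2x$ and $2y$. We ask how many numbers can be added before this flaw becomes fatal, and we find a **sharp threshold**
$$n^\star=\frac{\log p}{\log(1/\kappa)},\qquad 0.998\log_2p<n^\star\le\log_2p .$$
Here $\kappa$ is the largest fraction of its energy that the exponential of a sinusoid can put on its first harmonic. Below the threshold, the vote with a suitable activation has vanishing cross-entropy. Above it, **every** single-frequency network of polynomial scale, with any activation, has cross-entropy at least $\log p-o(1)$, the loss of uniform guessing. The ReLU vote has its own sharp threshold at $0.6400\ldots\log_2p$, where its accuracy falls from one to zero. The proofs combine an inequality for Bessel coefficients with a moment bound for random linear hashing, derived from the matroid union theorem.

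## 1 Introduction

Reverse engineering a trained network produces an algorithm. One can then ask of it what one asks of any algorithm: on which instances does it work?

For addition modulo a prime, He et al. (2026a) describe the algorithm precisely. Each neuron carries one Fourier frequency, its output phase is twice its input phase, and the neurons spread evenly over frequencies and phases. Their vote is proportional, up to an additive constant, to the *flawed indicator*
$$2\cdot\mathbb 1(j=x+y)+\mathbb 1(j=2x)+\mathbb 1(j=2y).$$
The two ghost peaks arise because the operands share one embedding. They are harmless, since the true peak is twice as high. The same authors observe that the activation can be replaced after training without loss of accuracy.

The architecture accepts $n$ summands without any change to its parameters, which raises three questions.

- **(Q1) Mechanism:** What does the flawed indicator become for $n$ summands?
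- **(Q2) Capacity:** How many summands can single-frequency neurons add, if their number, magnitudes, phases and activations are chosen freely?
- **(Q3) Activation:** Do activations remain interchangeable?

For (Q1), the vote with activation $y^n$ outputs the **bootstrap distribution** of the sum (Proposition 3.1). In general there are exponentially many ghosts, and the input hashes them into $p$ labels.

For (Q2), we prove an **all-or-nothing transition** at almost exactly $\log_2p$ summands (Theorem 4.2). The plain vote attains the threshold. No choice of magnitudes, phases, biases or activations of polynomial scale passes it.

For (Q3), the answer is no (Theorem 5.1). For even $n$ between $0.641\log_2p$ and $0.998\log_2p$, the same weights have accuracy tending to zero with ReLU and to one with a sinusoidal activation.

### 1.1 Related Work

**Fourier Features for Two Summands.** Fourier circuits were identified by Nanda et al. (2023), Gromov (2023) and Zhong et al. (2023), and derived from margin maximization by Morwani et al. (2023). Our starting point is the flawed indicator of He et al. (2026a, §4), which He et al. (2026b) extend to Abelian groups. Yip et al. (2024) interpret the sum over ReLU neurons as an integral over phases. Swaroop (2026) proves that wide ReLU votes are accurate for two summands.

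**Many Summands.** With a separate embedding for each position, single-frequency neurons solve the task for every $n$ (Li et al., 2024; Marchetti et al., 2026). The closest work with a shared embedding is Huang and Li (2025). They solve the task with two sine neurons whose weights are not single-frequency. They also show that exact ReLU networks need width at least $(n-p)/(p+2)$, which is informative only for $n>p$. Our obstruction begins at $n\approx\log_2p$, holds on average, and is independent of the activation. Together with these works, it shows that a shared embedding and single-frequency weights are each harmless alone, but fail in combination.

**Random Linear Hashing.** Expanding moments over spaces of linear relations is classical for random lattices and codes (Rogers, 1955; Linial and Mosheiff, 2020). Dhar and Dvir (2022) prove uniform load bounds for hashing sets. We need a bound for signed weights of very unequal sizes.

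**Notation.** Throughout, $p$ is an odd prime, asymptotics are as $p\to\infty$, and $\omega_k=2\pi k/p$. The unit circle $\mathbb T$ carries the uniform probability measure. For $z\in\mathbb T^n$ and $h\in\mathbb Z^n$, let $z^h=\prod_lz_l^{h_l}$, $S(z)=\sum_lz_l$, $\hat F(h)=\int F\bar z^h$ and $\mathbf 1=(1,\dots,1)$. A function has *degree* $D$ if $\hat F$ is supported in $[-D,D]^n$. Positive constants $c,C$ may change between lines.

We use the following facts about the Bessel functions $J_h$ and $I_h$ (Watson, 1944; Landau, 2000).

- For $t>0$, $|J_h(t)|\le\min\{(t/2)^{|h|}/|h|!,\ t^{-1/3}\}$.
- $|J_h|<0.54$ for $|h|\ge2$, and $|J_0(t)|<0.41$ for $t\ge2$.
- On $(0,\infty)$, $|J_1|$ attains its maximum $J_\star=0.58186\ldots$ only at $t=1.841\ldots$.
- $\int_0^\infty J_n(t)t^{-2}\,dt=1/(n^2-1)$ for $n\ge2$.

## 2 Preliminaries

**Modular Addition.** The input $x$ is uniform on $\mathbb Z_p^n$, with $n\ge2$, and its label is $\Sigma(x)=\sum_lx_l$. For logits $f(x)\in\mathbb R^p$, the loss is
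$$\ell(f)=\mathbb E\Big[\log\sum_je^{f(x)[j]}-f(x)[\Sigma(x)]\Big].$$
The accuracy is the probability that $\Sigma(x)$ has the unique largest logit. Each error costs at least $\log2$, so vanishing loss implies accuracy tending to one.

**Single-Frequency Networks.** The network is $f(x)=\sum_m\xi_m\,\sigma(\sum_l\theta_m[x_l])$. A single-frequency neuron has
$$\theta_m[j]=\alpha_m\cos(\omega_kj+\phi_m),\qquad\xi_m[j]=\beta_m\cos(\omega_kj+\psi_m).$$
It sees the input only through $S_k(x)=\sum_le^{i\omega_kx_l}$. We allow arbitrary processing of this statistic.

**Definition 2.1.** The class $\mathcal F_A$ consists of all logits
$$f(x)[j]=\operatorname{Re}\sum_{k=1}^{(p-1)/2}G_k(S_k(x))\,e^{-i\omega_kj},$$
where each $G_k$ is bounded by $p^A$ and $p^A$-Lipschitz on the disc $|s|\le n$.

This covers single-frequency networks of polynomial width, weights and Lipschitz constants, including those with biases and neuron-dependent activations. Some regularity is necessary, because the exact value of $S_1(x)$ determines the multiset of inputs.

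**The Vote.** The $n$-summand version of the fully diversified network is
$$f_\sigma(x)[j]=\frac2{p^2}\sum_{k=1}^{(p-1)/2}\ \sum_{\phi\in\{\omega_0,\dots,\omega_{p-1}\}}\cos(\omega_kj+n\phi)\;\sigma\Big(\sum_l\cos(\omega_kx_l+\phi)\Big).$$

## 3 Mechanistic Interpretation of the Vote

For a function $F$ on $\mathbb T^n$, write $e^{i\omega_kx}=(e^{i\omega_kx_l})_l$ and define
$$\mathcal HF(x)[j]=\frac1p\sum_{k=1}^{p-1}F(e^{i\omega_kx})e^{-i\omega_kj}.$$
When $\hat F$ is summable,
$$\mathcal HF(x)[j]=\sum_h\hat F(h)\big\{\mathbb 1(h\cdot x\equiv j)-1/p\big\}.$$
Thus the weight $\hat F(h)$ is hashed to the label $h\cdot x$. The vector $h=\mathbf 1$ is the signal, and all others are ghosts. Multiplying $F$ by $\bar z^{\mathbf 1}$ recenters the labels at the true sum.

**Proposition 3.1.** We have $f_\sigma=\mathcal HF_\sigma$, where $F_\sigma$ retains those Fourier coefficients of $\sigma(\operatorname{Re}S)$ with $\sum_lh_l\equiv n\pmod p$. If $\sigma(y)=y^n$ and $p>n$, then
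$$f_\sigma(x)[j]=(n/2)^n\big\{\mathbb P(x_{U_1}+\dots+x_{U_n}\equiv j\mid x)-1/p\big\},$$
where $U_1,\dots,U_n$ are independent and uniform on $\{1,\dots,n\}$.

The network therefore resamples its inputs with replacement and predicts the most likely total. For $n=2$ this is the flawed indicator. For $n=4$ it can already be wrong. If $p\ge17$ and $x=(0,1,2,4)$, then 34 of the 256 resamples total 6, while only 32 give the true total 7.

The next statement explains why the vote is the natural object. It is a direct extension of the phase-alignment and lottery-ticket arguments of He et al. (2026a).

**Proposition 3.2.** Let $\sigma(y)=y^n$. Run gradient flow on the linearization of $\ell$ at $f=0$, from i.i.d. centered Gaussian weights. Almost surely each neuron blows up in finite time. Its normalized weights converge to positive multiples of $\cos(\omega_kj+\phi)$ and $\cos(\omega_kj+n\phi)$, with $(k,\phi)$ uniformly distributed.

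Both propositions are proved in §A.

## 4 The Capacity of Single-Frequency Networks

### 4.1 Background: Energy of the First Harmonic

For $u,v\in\mathbb C$, write $e^{uz+v\bar z}=\sum_hc_hz^h$ on $\mathbb T$, and set
$$\rho_h=\frac{|c_h|^2}{\sum_g|c_g|^2},\qquad\kappa=\sup_{u,v}\rho_1 .$$

**Proposition 4.1.**

1. $0.4996<\kappa\le1/2$.
2. If $h\in\mathbb Z^n$ and $\sum_lh_l=n$, then $\prod_l\rho_{h_l}\le\kappa^n$ for all $u,v$.
3. If $\rho_1>0.4995$, then $\rho_h<\rho_1$ for all $h\ne1$.

### 4.2 The Sharp Threshold

**Theorem 4.2.** Let $n^\star=\log p/\log(1/\kappa)$ and fix $\varepsilon\in(0,1)$.

1. There is $s\in\mathbb C$, depending only on $\varepsilon$, such that the vote with
$$\sigma(y)=(\log p)^2\operatorname{Re}\big(e^{sy}/I_1(s)^n\big)$$
satisfies $\ell(f_\sigma)\to0$, uniformly for $2\le n\le(1-\varepsilon)n^\star$. It lies in $\mathcal F_A$ for some $A=A(\varepsilon)$.
2. For every fixed $A>0$, uniformly for $n\ge(1+\varepsilon)n^\star$,
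$$\inf_{f\in\mathcal F_A}\ell(f)=\log p-o(1).$$

The threshold does not depend on $A$. For $n\le0.998\log_2p$ one may take $s=i\sqrt{8/5}$, which makes $\sigma$ a sinusoid. The same proof shows that a multiple of the bootstrap vote succeeds for $n\le0.93\log_2p$.

Intuitively, each summand leaves at most a fraction $\kappa$ of the energy in the signal, while averaging over frequencies reduces the noise energy by a factor $p$. The two effects balance when $p\kappa^n=1$. Making this rigorous requires control of all $p$ logits at once, although the frequencies are arithmetically dependent. The following inequality provides it.

**Proposition 4.3.** Let $n=O(\log p)$, and let $Y$ have real Fourier coefficients and degree $D=p^{o(1)}$. Put
$$N(Y)=\max\big\{\|\hat Y\|_\infty,\ \|Y\|_2/\sqrt p,\ \|Y\|_\infty/p\big\}.$$
For every fixed even $L$ and all large $p$,
$$\mathbb E\max_j|\mathcal HY(x)[j]|^L\le p^2N(Y)^L.\tag{1}$$
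Moreover,
$$\mathbb E\max_j|\mathcal HY(x)[j]|\le p^{o(1)}\big(\|\hat Y\|_\infty+\|Y\|_2/\sqrt p\big).\tag{2}$$

Below the threshold, (2) shows that the small ghosts cannot pile up. Above it, (1) lets us build a nearly uniform label distribution whose correlations with single-frequency networks match those of the true label. The proofs are in §B.

## 5 Theoretical Extension: ReLU Activation

ReLU has no odd harmonics beyond the first, so we take $n$ even.

**Theorem 5.1.** Let $n$ be even with $n/\log_2p\to\lambda\in(0,\infty)$, and put
$$\lambda_{\sf ReLU}=\frac1{2\log_2(1/J_\star)}=0.6400\ldots$$

1. If $\lambda<\lambda_{\sf ReLU}$, a real multiple of $f_{\sf ReLU}$ has loss tending to zero.
2. If $\lambda>\lambda_{\sf ReLU}$, then for every fixed $m$,
$$\pi\sqrt{n^3p}\,\big(f_{\sf ReLU}(x)[\Sigma(x)+j]\big)_{0\le j<m}\ \Longrightarrow\ \mathcal N(0,\mathrm{Id}_m).$$
Hence every multiple of $f_{\sf ReLU}$ has accuracy tending to zero.

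The proof is in §C. Combined with Theorem 4.2, it shows that the robustness to activation swapping in He et al. (2026a, Observation 4) does not extend to long sums.

## 6 Conclusion

The ghost peaks of the flawed indicator are the first sign of a capacity limit. With a shared embedding, single-frequency features of polynomial scale can add about $\log_2p$ numbers and no more. A network that achieves small loss on longer sums must depart from this form.

The results are asymptotic, and we report no experiments. The universal lower bound concerns cross-entropy, and we prove the collapse of accuracy only for the ReLU vote. Proposition 3.2 concerns the linearized loss only. It remains open how the capacity grows when each neuron carries several harmonics.

## A Proof of Results in Section 3

### A.1 Proof of Proposition 3.1

The stated Fourier projection is $F_\sigma(z)=\frac1p\sum_\phi e^{-in\phi}\sigma(\operatorname{Re}(e^{i\phi}S))$. Since $F_\sigma(\bar z)=\overline{F_\sigma(z)}$, pairing $k$ with $p-k$ gives $\mathcal HF_\sigma=f_\sigma$. For $\sigma(y)=y^n$, the binomial theorem gives $F_\sigma=2^{-n}S^n$. Expanding $S^n$ enumerates the $n^n$ resamples. ∎

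### A.2 Proof of Proposition 3.2

The linearized loss is, up to a constant, $-\mathbb E[f(x)[\Sigma]-\frac1p\sum_jf(x)[j]]$. It is a sum over neurons. Fix one, and let $a_k,b_k$ be the normalized Fourier coefficients of $\theta_m,\xi_m$.

A monomial of $(\sum_l\theta_m[x_l])^n$ that omits some $x_l$ is independent of $\Sigma$. The neuron therefore contributes $-n!\sum_{k\ne0}a_k^n\bar b_k$. After rescaling time, each frequency $1\le k\le(p-1)/2$ obeys
$$\dot a=n\bar a^{n-1}b,\qquad\dot b=a^n.$$
Put $Z=a^n\bar b$. Then $\dot Z=n^2|a|^{2n-2}|b|^2+|a|^{2n}$, and both $\operatorname{Im}Z$ and $|a|^2-n|b|^2$ are conserved.

Almost surely $\operatorname{Im}Z\ne0$, so $|a|$ and $|b|$ stay comparable and bounded away from zero. Hence $\operatorname{Re}\dot Z\ge c|Z|^{2n/(n+1)}$, and $\operatorname{Re}Z\to+\infty$ in finite time. In particular $\arg Z\to0$. The derivative of $\arg a$ is $-n\operatorname{Im}Z/|a|^2$, which is bounded, so $\arg a$ converges.

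Scaling $(a,b)$ by $r$ multiplies the blow-up time by $r^{1-n}$. The blow-up times of the frequencies are thus i.i.d. and atomless, so a unique, uniformly distributed frequency wins. The symmetry $(a,b)\mapsto(e^{i\phi}a,e^{in\phi}b)$ makes its phase uniform. ∎

## B Proof of Results in Section 4

### B.1 Proof of Proposition 4.1

Differentiating $e^{uz+v/z}$ gives
$$hc_h=uc_{h-1}-vc_{h+1}.\tag{3}$$
For $u\ne0$ we have $c_h=u^hd_h$, where $y=uv$ and
$$d_h=\sum_{k\ge\max(0,-h)}\frac{y^k}{k!\,(k+h)!}.$$
These satisfy $d_{h-1}=hd_h+yd_{h+1}$, and $d_{-h}=y^hd_h$ for $h\ge0$. The total energy is $I_0(2|u+\bar v|)$, where $I_0(2a)=\sum_ka^{2k}/k!^2$.

At $(u,v)=(6/5,-1/3)$ the series give $|c_1|^2=0.951555\ldots$ and total energy $1.904493\ldots$. Hence $\kappa>0.4996$.

**Step 1: $\rho_h\le1/2$ for $h\ne0$.** Write $z=e^{i\vartheta}$, and let $\mathbb E$ average over $\vartheta$. After shifting $\vartheta$, we may assume
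$$uz+v\bar z=(a_1+ib)\cos\vartheta+a_2\sin\vartheta$$
with $a_1,a_2,b$ real. The total energy is $\mathcal E=I_0(2a)$, where $a^2=a_1^2+a_2^2$. Define
$$Q=|\cosh(a_2\sin\vartheta-ih\vartheta)|^2=\tfrac12\{\cosh(2a_2\sin\vartheta)+\cos2h\vartheta\},\qquad Z=\cosh(a_1\cos\vartheta)\sqrt Q.$$
Pairing $\vartheta$ with $-\vartheta$ gives $|c_h|\le\mathbb E[e^{a_1\cos\vartheta}\sqrt Q]$. This equals $\mathbb EZ$, because $Q$ has period $\pi$. Direct integration gives
$$\mathbb EZ^2=\tfrac14\{I_0(2a)+I_0(2a_2)+I_{2|h|}(2a_1)\}.$$
Comparing power series term by term,
$$I_0(2a)-I_0(2a_2)\ge I_0(2a_1)-1\ge I_{2|h|}(2a_1)+a_1^2\,\mathbb 1(|h|\ge2).$$
Therefore
$$|c_h|^2\le(\mathbb EZ)^2\le\mathbb EZ^2\le\tfrac12\mathcal E-\tfrac14a_1^2\,\mathbb 1(|h|\ge2).\tag{4}$$
This proves part 1.

**Step 2: $\rho_h\le0.4995$ for $|h|\ge2$.** Suppose otherwise. We have $\rho_h\le I_0(a)^2/I_0(2a)$. This ratio decreases in $a$ by log-convexity of $I_0$, and it is below $0.46$ at $a=2$. Thus $\mathcal E<I_0(4)<11.4$, and (4) gives $a_1^2\le0.002\,\mathcal E<0.0228$.

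Let $m_l=\mathbb E[Z^2\cos l\vartheta]$. For $l\ge1$, Cauchy–Schwarz with the weight $1-(m_l/m_0)\cos l\vartheta$ gives $(\mathbb EZ)^4\le m_0^2-m_l^2$. Hence $|m_l|\le0.0224\,\mathcal E$.

Also $0\le Z^2-Q\le a_1^2Z^2$ and $\mathcal E\le I_0(2a_1)I_0(2a_2)\le1.024\,I_0(2a_2)$. It follows that
$$|\mathbb E[Q\cos l\vartheta]|\le0.035\,I_0(2a_2)\qquad(l\ge1).$$
For $l=2$, the left side is $I_2(2a_2)/2\ge(I_0(2a_2)-1)/4$, which forces $I_0(2a_2)<1.17$. For $l=2|h|$, the left side is then at least $\frac14-\frac12(I_0(2a_2)-1)>0.16$, while the right side is below $0.05$. This is a contradiction.

**Step 3: The zeroth harmonic.** By symmetry $\rho_{-1}\le\kappa$, so part 2 holds if $\rho_0\le0.4995$. It is also trivial if $u=0$, since some $h_l$ is positive.

In the remaining case, (3) at $h=\pm1$ and Cauchy–Schwarz give
$$\frac{1-\rho_0}{\rho_0}\ge\frac{|u|^2}{1+|v|^2}+\frac{|v|^2}{1+|u|^2}\ge\frac{2|y|}{1+|y|}.$$
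Thus $|y|\le1.005$. Since $h!\,d_h\to1$, downward induction with $|d_{h-1}|\ge h|d_h|-1.005|d_{h+1}|$ gives $|d_h|\le0.27|d_{h-1}|$ for $h\ge4$. With $\gamma=0.615$, the recurrence then gives
$$|d_3|\le0.367|d_2|,\qquad|d_2|\le\gamma|d_1|,\qquad|d_0|\le(1+1.005\gamma)|d_1|\le|d_1|/\gamma.$$
Using $d_{-h}=y^hd_h$, we obtain
$$|d_h|\le\gamma^{h-1}|d_1|\qquad(h\in\mathbb Z,\ |y|\le1.005).\tag{5}$$
If $\sum_lh_l=n$, then $\prod_l|c_{h_l}|\le|c_1|^n$. This proves part 2.

**Step 4: Strict dominance.** Let $\rho_1>0.4995$. By Step 2, only $h=0$ or $h=-1$ could have $\rho_h\ge\rho_1$. In either case $|c_0|,|c_{-1}|\le1.01|c_1|$ and $|c_2|,|c_3|\le0.05|c_1|$.

Now (3) at $h=0$ gives $|v|\le1.01|u|$, and at $h=2$ it gives $|u|<0.11$. At $h=1$ it gives $1\le1.01|u|+0.05|v|<1$, a contradiction. ∎

### B.2 Proof of Proposition 4.3

For $k\in(\mathbb F_p^\times)^L$, put $\Lambda(k)=\mathbb E\prod_{a=1}^LY(e^{i\omega_{k_a}x})$. The values of $\mathcal HY$ are real, and
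$$\mathbb E\prod_a\mathcal HY(x)[j_a]=p^{-L}\sum_k\Lambda(k)\,e^{-i\sum_a\omega_{k_a}j_a}.\tag{6}$$
Let $V(k)\subseteq\mathbb F_p^L$ be the span of the vectors $g\in\{-D,\dots,D\}^L$ with $g\cdot k\equiv0$.

**Lemma B.1.** Let $2D<p$ and $r=\dim V(k)$. There are integers $l_0,l_1,l_2\ge0$ with sum $L$ and $l_1+2l_2=2r$ such that
$$p^{-r}|\Lambda(k)|\le\|\hat Y\|_\infty^{l_0}\,(\|Y\|_2/\sqrt p)^{l_1}\,(\|Y\|_\infty/p)^{l_2}.$$

The lemma is proved in §B.5. At most $(2D+1)^{L^2}=p^{o(1)}$ spaces $V(k)$ occur, and a space of dimension $r$ arises from at most $p^{L-r}$ tuples. Thus (6) is at most $p^{o(1)}N(Y)^L$. Taking all $j_a=j$ and summing over $j$ proves (1).

For (2), let $\mathcal D_m(z)=\sum_{|h|\le m}z^h$ and use the de la Vallée Poussin kernel
$$\mathcal K(z)=\prod_l\frac{\mathcal D_{nD}(z_l)\,\mathcal D_{(n+1)D}(z_l)}{2nD+1}.\tag{7}$$
It has degree $(2n+1)D$. Its coefficients lie in $[0,1]$ and equal one on $[-D,D]^n$. By Cauchy–Schwarz, the mean of $|\mathcal K|$ is at most $(1+1/n)^{n/2}<2$, both on $\mathbb T^n$ and on every translate of the grid of $p$-th roots of unity.

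Split $Y=Y_\le+Y_>$ according to whether $|Y|\le\sqrt p\|Y\|_2$. Then $\|Y_>\|_1\le\|Y\|_2/\sqrt p$, and $Y=Y_\le*\mathcal K+Y_>*\mathcal K$. The first part satisfies
$$N(Y_\le*\mathcal K)\le\|\hat Y\|_\infty+2\|Y\|_2/\sqrt p,$$
so we apply (1) to it with $L$ arbitrarily large. The second part contributes at most $2\|Y_>\|_1$, by the triangle inequality over $k$. ∎

### B.3 Proof of Theorem 4.2, Part 1

**Lemma B.2.** Fix $\tau\in(0,1)$ and $c>0$. Let $Y$ be as in Proposition 4.3, with
$$\hat Y(0)=1,\qquad|\hat Y(g)|\le\tau^{\|g\|_1}+p^{-c},\qquad\|Y\|_2^2\le p^{1-c}.$$
If $\mathbb E\max_j|f(x)[\Sigma+j]-\mathcal HY(x)[j]|\le p^{-c}$, then $\ell((\log p)^2f)\to0$.

*Proof.* Let $\mathcal B=\{g\in\mathbb Z^n:\|g\|_1\le\delta\log p\}$. For every $\eta\in(0,1)$,
$$|\mathcal B|\le\eta^{-\delta\log p}\Big(\frac{1+\eta}{1-\eta}\Big)^n.$$
Choosing $\eta$ and then $\delta$ small makes this at most $p^{1/4}$.

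Define $f^\circ(x)[\Sigma+j]=\sum_{g\in\mathcal B}\hat Y(g)\mathbb 1(g\cdot x\equiv j)$. Apply (2) to the coefficients outside $\mathcal B$. Up to a common shift of all logits, $f$ and $f^\circ$ then differ by $p^{-\Omega(1)}$ in expected supremum norm. The loss is 2-Lipschitz in that norm, so it suffices to treat $f^\circ$.

Two distinct elements of $\mathcal B$ collide with probability $1/p$. With probability at least $1-p^{-1/2}$ there is no collision, and the true label wins by at least $1-\tau-p^{-c}$. The scaled loss is then $o(1)$. Otherwise it is $O(p^{1/4}\log^2p)$, which contributes $o(1)$ in expectation. ∎

To prove part 1, use continuity to choose $u,v\ne0$ with $\rho_1>0.4995$ and $\rho_1^{-(1-\varepsilon)n^\star}\le p^{1-c}$. The coefficients $c_h$ decay superexponentially. By Proposition 4.1(3), there is therefore $\tau<1$ with $|c_h/c_1|\le\tau^{|h-1|}$.

Choose $s$ with $s^2=4uv$, so that $I_h(s)=(s/2)^hd_h$, and let $\sigma_0(y)=\operatorname{Re}(e^{sy}/I_1(s)^n)$. For $\sum_lh_l=n$,
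$$\hat F_{\sigma_0}(h)=\operatorname{Re}\prod_l\frac{I_{h_l}(s)}{I_1(s)}=\operatorname{Re}\prod_l\frac{c_{h_l}}{c_1}.$$
Let $Y$ be the truncation of $\bar z^{\mathbf 1}F_{\sigma_0}$ to degree $D=\lceil\log p\rceil^2$. The uniform error is smaller than any power of $p$. Since $nD<p$, only terms with $\sum_lh_l=n$ remain. Thus $\hat Y(0)=1$, $|\hat Y(g)|\le\tau^{\|g\|_1}$ and $\|Y\|_2^2\le\rho_1^{-n}\le p^{1-c}$, and Lemma B.2 applies. On $[-n,n]$, both $\sigma_0$ and $\sigma_0'$ are $e^{O(n)}$, which gives membership in $\mathcal F_A$. ∎

The sinusoid mentioned after the theorem corresponds to $(u,v)=(6/5,-1/3)$. For the bootstrap vote, take $Y=\bar z^{\mathbf 1}S^n/n!$ and $(u,v)=(\sqrt{5/3},0)$. Here $c_1$ is strictly dominant and $\rho_1=0.4756\ldots>2^{-1/0.93}$.

### B.4 Proof of Theorem 4.2, Part 2

We use two further lemmas, proved in §B.5.

**Lemma B.3.** Fix $L$, $B$ and $t_0>0$. Let $k_1,\dots,k_L\in\mathbb F_p^\times$ be distinct up to sign, let $\nu\in\mathbb F_p$, and let $\zeta\in\mathbb C^L$ satisfy $\|\zeta\|_\infty\le p^B$. Put
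$$\Phi=\mathbb E_{y\in\mathbb F_p}\exp\Big(i\sum_a\operatorname{Re}(\zeta_ae^{i\omega_{k_a}y})+i\omega_\nu y\Big).$$

1. $\Phi\to0$ uniformly as $p\to\infty$ and $\|\zeta\|_\infty\to\infty$.
2. There is $c>0$ such that $|\Phi|\le1-c$ whenever $\|\zeta\|_\infty\ge t_0$ and $p$ is large.

**Lemma B.4.** Fix $r\in(0,1)$. On $\mathbb T^m$, let $\Psi=\mathbb E[z^{\mathbf 1}\mid S]\,\mathbb 1(|S|\le rm)$. Its Fourier coefficients are real, and for large $m$,
$$\|\Psi\|_\infty\le e^{-cm},\qquad\|\Psi\|_2^2\le\|\hat\Psi\|_\infty\le Cm^3\kappa^m.$$

**Step 1: Reduction to polynomials.** Conditioning on surplus summands and shifting the labels preserves $\mathcal F_A$. We may therefore assume $n=\lceil(1+\varepsilon)n^\star\rceil$. Put $m=\lceil(1+\varepsilon/2)n^\star\rceil$ and write $x=(x',x'')$, where $x'$ has $m$ entries. By convexity,
$$\tilde f(x')[j]=\mathbb E_{x''}f(x',x'')[j+\Sigma(x'')]$$
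has loss at most $\ell(f)$. It is a single-frequency network with
$$\tilde G_k(s)=\mathbb E\big[G_k(s+S_k(x''))e^{-i\omega_k\Sigma(x'')}\big].$$

Extend $G_k$ to an $O(p^A)$-Lipschitz function supported in $|s|\le n+1$. Convolve it with a band-limited Schwartz kernel of integral one at scale $p^{-A-3}$. This gives, uniformly in $s$,
$$G_k(s)=\int_{|\zeta|\le p^{A+3}}g_k(\zeta)e^{i\operatorname{Re}(\zeta s)}\,d\zeta+O(p^{-3}),\qquad\|g_k\|_1\le p^{O(1)}.$$
Averaging over $x''$ multiplies $g_k(\zeta)$ by $\Phi^{n-m}$, with $\Phi$ as in Lemma B.3 for $L=1$. For $|\zeta|\ge n$ we have $\Phi=o(1)$, so this factor is smaller than any power of $p$. For $|\zeta|\le n$, replace the exponential by its Taylor polynomial of degree $D=n^3$, with similarly negligible error.

On $|s|\le m$, each $\tilde G_k$ is thus within $O(p^{-3})$ of a polynomial in $s,\bar s$ of degree $D$. Substituting these polynomials changes the loss by $O(p^{-2})$. We rename them $G_k$, and write $f$ and $x$ for the resulting network and its $m$ inputs.

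**Step 2: A nearly uniform label distribution.** Since $\mathbb EI_0(t|S|)=I_0(t)^m$ on $\mathbb T^m$, Markov's inequality with $t=1/(1-r)$ gives
$$\mathbb P(|S|>rm)\le\big(e^{1-t}I_0(t)+o(1)\big)^m.$$
As $e^{-t}I_0(t)\to0$, we can fix $r<1$ so that this is at most $p^{-A-2}$.

Let $\tilde\Psi=\Psi*\mathcal K$, with the kernel (7) on $\mathbb T^m$. Define
$$q_j(x)=1/p+\mathcal H\tilde\Psi(x)[j],\qquad\text{so that}\qquad\sum_jq_j=1.$$
Since $\kappa^m\le p^{-1-\varepsilon/2}$, Lemma B.4 gives $N(\tilde\Psi)\le p^{-1-2\delta}$ for some $\delta>0$. By (1) with $L$ large, with probability at least $1-p^{-A-3}$,
$$\max_j|pq_j-1|\le p^{-\delta}.$$
On this event $q$ is a probability vector with entropy at least $\log p-p^{-\delta}$. Gibbs' inequality gives
$$\log\sum_je^{f(x)[j]}\ge\log p-p^{-\delta}+\sum_jq_jf(x)[j].$$
Off the event, the left side is at least $\log p$ because the logits sum to zero, and the last sum is $O(p^{A+2})$. Therefore
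$$\ell(f)\ge\log p-o(1)+\mathbb E\Big[\sum_jq_jf(x)[j]-f(x)[\Sigma]\Big].\tag{8}$$

**Step 3: Matching correlations.** By orthogonality in $j$, the expectation in (8) equals
$$\operatorname{Re}\sum_k\mathbb E\Big[G_k(S_k(x))\big(\overline{\tilde\Psi(e^{i\omega_kx})}-e^{-i\omega_k\Sigma}\big)\Big].$$
Each integrand has degree less than $p$, so its grid average equals its integral over $\mathbb T^m$. Since $G_k(S)$ has degree $D$, we may replace $\tilde\Psi$ by $\Psi$ in that integral. By the definition of conditional expectation, we are left with
$$-\operatorname{Re}\sum_k\int G_k(S)\,\bar z^{\mathbf 1}\,\mathbb 1(|S|>rm)=O(1/p).$$
Hence $\ell(f)\ge\log p-o(1)$. The zero network attains $\log p$. ∎

### B.5 Proof of Auxiliary Lemmas B.1, B.3 and B.4

*Proof of Lemma B.1.* Regard $\hat Y$ as a function on $\mathbb F_p^n$, and write $V=V(k)$. For an $n\times L$ matrix $H$ with rows in $V$, let $H^a$ be its $a$-th column. A vector in $\{-D,\dots,D\}^L$ is orthogonal to $k$ exactly when it lies in $V$. Hence
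$$\Lambda(k)=\sum_{H\in V^n}\prod_a\hat Y(H^a).\tag{9}$$

The coordinate functionals on $V$ define a matroid of rank $r$ on $\{1,\dots,L\}$. The matroid union theorem (Oxley, 2011, §11.3) states that
$$\max_{B_1,B_2\text{ bases}}|B_1\cup B_2|=\min_T\{2\operatorname{rk}T+|T^c|\}.$$
Take optimal $B_1,B_2,T$. Equality forces $B_1\cap T$ and $B_2\cap T$ to be disjoint bases of $T$, and $T^c\subseteq B_1\cup B_2$.

Let $W$ consist of the vectors of $V$ vanishing on $T$, viewed inside $\mathbb F_p^{T^c}$. Each $B_i\cap T$ gives coordinates on $V/W$. Each $B_i'=B_i\setminus T$ gives coordinates on $W$, so its complement in $T^c$ gives coordinates on $W^\perp$. These complements are $B_2'\setminus B_1'$ and $B_1'\setminus B_2'$.

Split (9) into cosets of $W^n$. The factors with $a\in T$ are constant on each coset. By Poisson summation, the sum of the remaining product over a coset has modulus at most
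$$\mathbb E_{y\in(W^\perp)^n}\prod_{a\notin T}|Y(e^{i\omega_1y^a})|\le\|Y\|_\infty^{|B_1\cap B_2|}\,\|Y\|_2^{|B_1'\triangle B_2'|}.$$
Here we applied Cauchy–Schwarz to the two coordinate systems of $W^\perp$. The $L^2$ norms on the grid and on the torus agree because $2D<p$. Cauchy–Schwarz on $(V/W)^n$ likewise gives
$$\sum_{H\in(V/W)^n}\prod_{a\in T}|\hat Y(H^a)|\le\|\hat Y\|_\infty^{|T\setminus(B_1\cup B_2)|}\,\|Y\|_2^{2\operatorname{rk}T}.$$
Multiply the two bounds, and set $l_1=|B_1\triangle B_2|$ and $l_2=|B_1\cap B_2|$. ∎

*Proof of Lemma B.3.* It suffices to show that every sequence of parameters has a subsequence along which $\Phi\to0$ in part 1, or $\lim|\Phi|<1$ in part 2.

Pass to a subsequence along which each integer relation among $k_1,\dots,k_L,\nu$ eventually holds or eventually fails. The relations that hold form a saturated lattice, because $p$ is prime and tends to infinity. The joint law of the corresponding characters of $y$ therefore converges to Haar measure on a connected torus $\Omega$.

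Denote the limiting characters by $\chi_1,\dots,\chi_L,\chi$. The characters $\chi_a^{\pm1}$ are distinct and nontrivial. For $\zeta\ne0$, the function $W_\zeta=\sum_a\operatorname{Re}(\zeta_a\chi_a)$ is thus analytic and nonconstant, so its law has no atoms. We also write $W_\zeta(y)$ for the corresponding function on $\mathbb F_p$.

*Part 1.* We may assume that each $|\zeta_a|$ is bounded or tends to infinity. The bounded factors have Fourier series of bounded $\ell^1$ norm, and each term only changes $\nu$. We may therefore assume that every $|\zeta_a|$ tends to infinity.

Fix an integer $m\ge\max(2,2LB)$. Let $\epsilon_a(b)\in(-\frac12,\frac12]$ represent $k_ab/p$ modulo one, and put
$$R(b)=\max_a|\zeta_a|^{1/m}|\epsilon_a(b)|.$$
By pigeonhole, some $b_0\ne0$ has $|\epsilon_a(b_0)|\le2p^{-1/L}$ for all $a$, so $R(b_0)\le1$. The function $R$ is subadditive, its maximum tends to infinity, and the multiples of $b_0$ exhaust $\mathbb F_p$. Hence some $b$ has $1\le R(b)\le2$.

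For this $b$, every $\epsilon_a$ tends to zero. The vector $\zeta_a'=\zeta_a(2\pi i\epsilon_a)^m/m!$ has a nonzero subsequential limit $\zeta^\infty$. For fixed $K$ and $1\le l\le K$, Taylor's theorem gives, uniformly in $y$,
$$W_\zeta(y+lb)=l^mW_{\zeta'}(y)+P_y(l)+o(1),\qquad\deg P_y<m.$$
Averaging over these shifts yields
$$\limsup|\Phi|\le\int_\Omega w_K(W_{\zeta^\infty}),\qquad w_K(\alpha)=\sup_{\deg P<m}\Big|\frac1K\sum_{l=1}^Ke^{i(\alpha l^m+P(l))}\Big|,$$
where $P$ ranges over real polynomials and $w_K$ is continuous. By Weyl's inequality, $w_K(\alpha)\to0$ as $K\to\infty$ whenever $\alpha/2\pi$ is irrational. Dominated convergence proves part 1.

*Part 2.* By part 1, we may assume $\zeta\to\zeta^\infty\ne0$. Then $\Phi\to\int_\Omega e^{iW_{\zeta^\infty}}\chi$. If this had modulus one, the integrand would be constant. Then $W_{\zeta^\infty}$ would be affine and bounded along every one-parameter subgroup, and hence constant. This is a contradiction. ∎

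*Proof of Lemma B.4.* Conjugation symmetry makes $\hat\Psi$ real. Rotation symmetry gives $\hat\Psi(h)=0$ unless $\sum_lh_l=m$.

Let $\mu_h$ be the planar density of the complex measure $\mathbb E[z^h\mathbb 1(S\in\cdot)]$. Its modulus is radial, and
$$\Psi=\frac{\mu_{\mathbf 1}(S)}{\mu_0(S)}\mathbb 1(|S|\le rm),\qquad\hat\Psi(h)=\int_{|s|\le rm}\frac{\mu_{\mathbf 1}\bar\mu_h}{\mu_0},\qquad\|\Psi\|_2^2=\hat\Psi(\mathbf 1).$$
For real $s$ and $b\ge0$, Fourier inversion gives
$$e^{bs}\mu_h(s)=\frac1{4\pi^2}\int_{\mathbb C}e^{-i\operatorname{Re}(\zeta s)}\prod_l\mathbb E\big[z^{h_l}e^{b\operatorname{Re}z+i\operatorname{Re}(\zeta z)}\big]\,d\zeta.\tag{10}$$
Expanding $e^{b\operatorname{Re}z}$ in its Fourier series bounds each factor by $e^b|\zeta|^{-1/3}$. This justifies the existence of the densities and the inversion for $m\ge7$. For bounded $b$, it also shows that the integral outside a sufficiently large fixed disc is $O(2^{-m})$.

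Fix $0\le s\le rm$ and choose $t\ge0$ with $I_1(t)/I_0(t)=s/m$. Then $t$ stays in a compact interval. Under the tilted law $e^{t\operatorname{Re}z}/I_0(t)$, the sum $S$ has mean $s$. This law has nondegenerate covariance, and its characteristic function has modulus below one off the origin and decays uniformly as above. The local central limit theorem therefore holds uniformly in $t$, and gives
$$\mu_0(s)\ge cm^{-1}e^{-ts}I_0(t)^m.\tag{11}$$

Take $b=t/2$ in (10). The factors are conjugates of the coefficients $c_{h_l}$ of a function $e^{uz+v\bar z}$ with energy $I_0(t)$. For $\sum_lh_l=m$, Proposition 4.1(2) gives
$$|\mu_h(s)|^2\le Ce^{-ts}(\kappa I_0(t))^m.$$
With (11), this yields $|\mu_{\mathbf 1}\mu_h|/\mu_0\le Cm\kappa^m$. Integrating over the disc bounds $\hat\Psi$.

Finally, take $b=t$ and $h=\mathbf 1$. The function $ze^{i\operatorname{Re}(\zeta z)}$ is never constant. By compactness, each factor has modulus at most $(1-c)I_0(t)$ on the fixed disc. With (11), this gives $|\mu_{\mathbf 1}|/\mu_0\le Cm(1-c)^m$. ∎

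## C Proof of Theorem 5.1: ReLU Activation

**Step 1: Decomposition into sinusoidal votes.** For $t>0$, put
$$F_t(z)=\int_0^{2\pi}e^{-in\phi}\prod_le^{it\operatorname{Im}(e^{i\phi}z_l)}\frac{d\phi}{2\pi}=J_n(t|S|)(S/|S|)^n.$$
Its Fourier coefficients are $\mathbb 1(\sum_lh_l=n)\prod_lJ_{h_l}(t)$. Define
$$F=\int_0^\infty F_t\,\frac{dt}{t^2}=\frac{|S|\,(S/|S|)^n}{n^2-1}.$$
For even $n$, the $n$-th Fourier coefficient of $\max(\cos\phi,0)$ is $(-1)^{n/2+1}/(\pi(n^2-1))$. Replacing the average over $p$ phases by an integral costs $O(n^2/p)$. Hence
$$f:=(-1)^{n/2+1}\pi f_{\sf ReLU}=\mathcal HF+O(n^2/p).$$

Since $|F_t|\le\min\{1,(et/2)^n\}$, the ranges $t<t_0$ and $t>p$ contribute $O(1/p)$, for a small fixed $t_0<1$. Let $Y$ be the truncation to degree $n^3$ of
$$\bar z^{\mathbf 1}\int_{t_0}^{n^2}F_t\,\frac{dt}{t^2}.\tag{12}$$
Truncating each factor of $F_t$ shows that the uniform error is $O(1/p)$. Thus $\|Y-\bar z^{\mathbf 1}F\|_\infty=O(n^{-2})$. As $\int|S|^2=n$, we obtain $\|Y\|_\infty\le1$ and $\|Y\|_2^2\sim n^{-3}$.

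**Step 2: The range $n^2\le t\le p$.** Fix $t$, $\phi$ and an even $L$, and let $Y_{t,\phi}=\prod_l\bar z_le^{it\operatorname{Im}(e^{i\phi}z_l)}$. By independence of the summands,
$$\mathbb E|\mathcal HY_{t,\phi}(x)[j]|^L\le p^{-L}\sum_k|\Phi_k|^n.$$
After merging frequencies that agree up to sign, $\Phi_k$ has the form in Lemma B.3.

Call $k_a$ *isolated* if $k_a\ne\pm k_b$ for all $b\ne a$. An isolated entry gives a coefficient of modulus $t$, so $\Phi_k=o(1)$ uniformly and $|\Phi_k|^n$ is smaller than any power of $p$. Only $O(p^{L/2})$ tuples have no isolated entry. The moment is therefore $O(p^{-L/2})$.

Integrate against $t^{-2}\,dt\,d\phi/2\pi$. The errors $e_j=f(x)[\Sigma+j]-\mathcal HY(x)[j]$ then satisfy
$$\mathbb E|e_j|=O(n^{-2}p^{-1/2}),\qquad\mathbb E\max_j|e_j|\le p^{-1/2+o(1)}.\tag{13}$$
The first bound uses $L=2$, and the second uses arbitrarily large $L$.

**Step 3: Below the threshold.** The signal is
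$$s_n=\hat Y(0)=\int_{t_0}^{n^2}J_1(t)^n\,\frac{dt}{t^2}=J_\star^ne^{o(n)}.$$
If $\lambda<\lambda_{\sf ReLU}$, then $s_n\ge p^{-1/2+c}$.

For $t\le2$, we have $J_h(t)=(t/2)^hd_h$ with $y=-t^2/4\in[-1,0)$. The alternating series show that $d_1,d_2>0$. By (5), $d_2\le d_1$, so $0\le d_0=d_1+yd_2\le d_1$. Together with (5) and $d_{-h}=y^hd_h$, this gives $|d_h|\le\gamma^{\max(h-1,0)}d_1$ for every $h$.

For $t\ge2$, all $|J_h(t)|$ are at most a constant $J_\dagger<J_\star$. Since $\hat Y$ is supported on $\sum_lg_l=0$, we conclude that
$$|\hat Y(g)|\le\gamma^{\|g\|_1/2}s_n+J_\dagger^n.$$
By (13), Lemma B.2 applies to $Y/s_n$ and $f/s_n$. This proves part 1.

**Step 4: Above the threshold.** Now $\|\hat Y\|_\infty\le J_\star^n/t_0\le p^{-1/2-c}$. We evaluate (6), for fixed $L$ and fixed labels $j_a$, up to an error $p^{-L/2-\Omega(1)}$.

If $\dim V(k)\ne L/2$, then $l_0\ge1$ or $l_2\ge1$ in Lemma B.1. By the counting in §B.2, these tuples are negligible. At most $p^{L/2+o(1)}$ tuples remain.

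If such a tuple has an isolated entry, insert (12) and apply Lemma B.3(2). This gives
$$|\Lambda(k)|\le t_0^{-L}(1-c)^n+O(1/p),$$
so these tuples are negligible as well.

Otherwise the entries fall into at most $L/2$ classes up to sign. The relations within classes span a space of dimension $L$ minus the number of classes. Hence all classes are pairs, and their relations span $V(k)$.

Formula (9) then factors over the pairs. A pair with $k_a=-k_b$ contributes $\|Y\|_2^2$. A pair with $k_a=k_b$ contributes $\int Y^2$, which is negligible because (12) gives
$$\Big|\int Y^2\Big|\le t_0^{-2}\sup_t|J_2(t)|^n+O(1/p).$$

For each pairing, we may sum over all tuples with $k_a=-k_b$ on its pairs, since only $p^{L/2-1+o(1)}$ of them have a larger relation space. Using $\sum_{k\ne0}e^{-i\omega_kj}=p\,\mathbb 1(j\equiv0)-1$, we obtain
$$\mathbb E\prod_a\frac{\mathcal HY(x)[j_a]}{\|Y\|_2/\sqrt p}\longrightarrow\sum_{\text{pairings}}\ \prod_{\{a,b\}}\mathbb 1(j_a=j_b).$$
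These are the moments of independent standard Gaussians. The method of moments, $\|Y\|_2^2\sim n^{-3}$ and (13) give the stated limit.

For either sign of the logits, the true label beats $m-1$ fixed competitors with probability tending to $1/m$. Since $m$ is arbitrary, the accuracy tends to zero. ∎
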